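# Stein variational gradient descent need not converge in relative entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein variational gradient descent (SVGD) is a steepest descent method for relative entropy. For general smooth kernels, however, its mean-field flow is only known to converge weakly. Here we show that convergence in relative entropy can fail. For the standard Gaussian target on $\mathbb R^d$, $d\ge2$, we construct a smooth, bounded, universal kernel and a continuous initial density for which the flow converges weakly, while the total variation distance and all Rényi divergences stay arbitrarily close to their initial values forever. The initial density ratio can be uniformly close to one. On the torus, the kernel can be taken translation invariant and arbitrarily close to any given smooth translation invariant kernel.

## 1 Introduction

Many problems in statistics and machine learning call for samples from a density $\pi$ whose normalising constant is unknown. SVGD, introduced in Liu and Wang (2016), moves particles along the vector field in a reproducing kernel Hilbert space (RKHS) that decreases the relative entropy to $\pi$ most quickly. With infinitely many particles and in continuous time, it becomes a gradient flow $(\rho_t)$ of $\mathrm{KL}(\cdot\|\pi)$ (Liu, 2017). Its dissipation rate is the squared kernel Stein discrepancy (KSD).

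General convergence results for this flow concern the KSD or weak convergence; see Lu et al. (2019), Korba et al. (2020) and Salim et al. (2022). They do not say whether the relative entropy itself tends to zero. In contrast, the Langevin diffusion converges in relative entropy and in Rényi divergence for strongly log-concave targets (Vempala and Wibisono, 2019).

Strong convergence of SVGD is available under further conditions. It follows from the Stein log-Sobolev inequality, also in discrete time (arXiv:2612.41400), but that inequality fails for sufficiently regular kernels (Duncan et al., 2023). Carrillo et al. (2024) establish it for kernels that are singular when $d\geq2$. Chizat et al. (2026) prove local convergence in strong norms for Riesz kernels on the torus. This leaves a basic question open. *If the kernel is smooth, bounded and universal, must $\mathrm{KL}(\rho_t\|\pi)$ tend to zero, at least for a Gaussian target and a warm start?*

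Here we show that the answer is no. We

1. bound the change of all Rényi divergences along the flow by one quantity, the Stein cost;
2. show that SVGD can push the error $\rho_t/\pi-1$ to arbitrarily high frequencies at arbitrarily small cost;
3. repeat this step to obtain counterexamples on $\mathbb R^d$ and on the torus.

The first item integrates the first-variation formula of Wirth et al. (2026). The second borrows sinusoidal shears from fluid mixing (Pierrehumbert, 1994), the construction of a solution from its final state from Landau damping (Caglioti and Maffei, 1998), and the separation of fast and slow motion from singular perturbation theory (Fenichel, 1979). Our kernels are built for the purpose. We do not decide the question for a particular standard kernel, such as the Gaussian kernel.

## 2 Preliminaries

**Notation and definitions.** Let $\Omega$ be $\mathbb R^d$ or the torus $\mathbb T^d$, with $d\ge2$. Let $\pi=e^{-V}$ be a smooth positive probability density on $\Omega$. For a density $\rho=r\pi$, the Rényi divergence of order $\alpha$ is
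$$D_\alpha(\rho\|\pi)=\frac1{\alpha-1}\log\int r^\alpha\,d\pi ,$$
with $D_1=\mathrm{KL}$ and $D_\infty=\log\|r\|_\infty$. The *escort* $\rho_{\alpha|\pi}$ is the probability density proportional to $r^\alpha\pi$. Total variation $\mathrm{TV}$ takes values in $[0,1]$.

**The mean-field flow.** The Langevin Stein operator is $\mathcal T\phi=\nabla\cdot\phi-\nabla V\cdot\phi$. For a scalar positive semidefinite kernel $k$, let $\mathcal H_k$ be the vector-valued RKHS of $kI_d$, and set
$$\Gamma_k(z,z')=\nabla_{z'}k(z,z')-k(z,z')\nabla V(z'),\qquad k_\pi=\mathcal T_z\Gamma_k .$$
The SVGD velocity is $v_k[\rho]=\int\Gamma_k(\cdot,z')\,d\rho(z')$. It is linear in $k$, and it represents the functional $\phi\mapsto\int\mathcal T\phi\,d\rho$ on $\mathcal H_k$. Its norm in $\mathcal H_k$ is $\mathrm{KSD}_k(\pi,\rho)$. The *SVGD flow* is
$$\rho_t=(X_t)_\#\rho_0,\qquad \partial_tX_t=v_t\circ X_t,\qquad v_t=v_k[\rho_t],\qquad X_0=\mathrm{id}.$$
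We write $r_t=\rho_t/\pi$. Throughout, $r_0$ is uniformly continuous and bounded away from $0$ and $\infty$.

Let $\|k\|_\nu$ be the sum of the $C_b^\nu$ norms of $k$, $\Gamma_k$ and $k_\pi$. We call $k$ *regular* if $\|k\|_\nu<\infty$ for every $\nu$. We call it *universal* if every smooth compactly supported field is a $C^1$ limit of elements of $\mathcal H_k$ supported in a common compact set. A universal kernel is in particular integrally strictly positive definite. Well-posedness for regular kernels is recalled in Appendix A.

## 3 The Stein cost and Rényi divergence

Wirth et al. (2026) show that the derivative of $D_\alpha(\cdot\|\pi)$ along a field $\phi$ is minus the escort expectation of $\mathcal T\phi$. We need an integrated form of this identity. Define
$$I_t=\int_0^t(\mathcal Tv_s)\circ X_s\,ds,\qquad \mathcal C(v)=\int_0^\infty\|\mathcal Tv_t\|_\infty\,dt,$$
and call $\mathcal C(v)$ the *Stein cost* of the flow. Proofs for this section are in Appendix B.1.

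**Proposition 3.1 (Rényi divergence).** *For a regular kernel, $r_t\circ X_t=r_0e^{-I_t}$. For finite $\alpha\neq1$,*
$$D_\alpha(\rho_t\|\pi)-D_\alpha(\rho_0\|\pi)=\frac1{\alpha-1}\log\mathbb E_{(\rho_0)_{\alpha|\pi}}\big[e^{-(\alpha-1)I_t}\big].$$
*At all times, $\mathrm{TV}(\rho_t,\pi)$ and every $D_\alpha(\rho_t\|\pi)$, $\alpha\in(0,\infty]$, are within $\mathcal C(v)$ of their initial values.*

The next statement is standard; compare Lu et al. (2019) and Korba et al. (2020).

**Proposition 3.2 (Weak convergence).** *For a regular universal kernel, $\mathrm{KSD}_k(\pi,\rho_t)\to0$ and $\rho_t\to\pi$ weakly.*

It thus suffices to find a universal kernel and a flow whose Stein cost is much smaller than its initial error.

## 4 Flows with small Stein cost

### 4.1 Two settings

We use coordinates $z=(x,y,\hat z)$, where $x$ is an angle on which the target does not depend and $\hat z=(z_3,\dots,z_d)$. Each setting has a finite symmetry group $\mathbb G$ and a class of finite-rank kernels, which we call *elementary*.

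**Setting (T).** Here $\Omega=\mathbb T^d$, and $x,y$ are the first two coordinates. The potential $V=V(y)$ is smooth, even and nonconstant; an example is $\cos y$ plus a constant. The group is $\mathbb G=\{\pm\mathrm{id}\}$. Elementary kernels are finite sums $\sum_\xi w_\xi\cos(\xi\cdot(z-z'))$ with $\xi\in\mathbb Z^d$ and $w_\xi\ge0$.

**Setting (R).** Here $\Omega=\mathbb R^d$, and $x,y$ are the polar angle and radius of $(z_1,z_2)$. The target is radially symmetric; an example is $\mathcal N(0,I_d)$. The group $\mathbb G$ is generated by the rotation of $(z_1,z_2)$ through $120^\circ$ and the sign changes of $z_3,\dots,z_d$. Elementary kernels are $\mathbb G$-invariant finite sums $\sum_l h_l(z)h_l(z')$, where each $h_l\in C_c^\infty(\mathbb R^d)$ is a trigonometric polynomial in $x$.

We call invariant functions and equivariant fields *symmetric*. An elementary kernel has *degree at most $K$* if, for every $\phi\in\mathcal H_k$, the function $\mathcal T\phi$ and the components of $\phi$ in the frame $(\partial_x,\partial_y,\partial_{\hat z})$ are trigonometric polynomials in $x$ of degree at most $K$.

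**Definition 4.1.** A continuous symmetric function $f>-1$ is *$K$-hidden* if its Fourier modes $e^{ilx}$ with $|l|\le6K$ vanish. In Setting (R) we also require compact support in $\{y>0\}$.

A *stalled flow* $(k,(\rho_t),f)$ consists of an elementary kernel $k$ of degree at most $K$, a $K$-hidden function $f$, and a symmetric SVGD flow for $k$ such that $\int_0^\infty\|v_t\|_{\mathcal H_k}dt<\infty$ and $r_t\to1+f$ uniformly.

For example, the constant flow $\rho_t=(1+f)\pi$ is stalled and has zero cost.

### 4.2 The stirring step

A larger kernel will in general detect $f$. The next result shows that we can arrange for the flow to move $f$ to higher frequencies first.

**Proposition 4.2 (Stirring).** *Let $(k,(\rho_t),f)$ be a stalled flow, $k^+$ an elementary kernel, $\nu\ge1$ and $\varepsilon>0$. There is a stalled flow $(k',(\rho'_t),f')$ such that $k'-k$ is an elementary kernel plus a positive multiple of $k^+$, and*
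$$\|k'-k\|_\nu\le\varepsilon,\qquad\|r_0'-r_0\|_\infty\le\varepsilon,\qquad\mathcal C(v')\le\mathcal C(v)+\varepsilon .$$

The proof is in Appendix B.2. To see the mechanism in Setting (T), consider the shear
$$\sin(3x+Ny)\,(\partial_x-3N^{-1}\partial_y).$$
It has speed of order one, but its image under $\mathcal T$ is only $3N^{-1}V'(y)\sin(3x+Ny)$. Suppose that the kernel contains this frequency but none of its neighbours. To remove a density perturbation of this shape and of size $a/N$, SVGD must then shear by an amount $a$. For large $a$ this scrambles $f$, and for $N\gg a$ the cost is negligible.

### 4.3 The counterexamples

Repeating the step gives our main result. The remaining proofs are in Appendix B.3.

**Theorem 4.3.** *Assume Setting (T) or (R). Let $k_0$ be elementary of degree at most $K_0$, let $f_0$ be $K_0$-hidden, and let $\nu\ge1$ and $\varepsilon>0$. There are a regular universal kernel $k$, translation invariant in Setting (T), and an initial density $\rho_0$ with*
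$$\|k-k_0\|_\nu\le\varepsilon,\qquad\|r_0-(1+f_0)\|_\infty\le\varepsilon,\qquad\mathcal C(v)\le\varepsilon .$$
*Hence $\rho_t\to\pi$ weakly and $\mathrm{KSD}_k(\pi,\rho_t)\to0$, while for all $t\ge0$ and $\alpha\in(0,\infty]$,*
$$|D_\alpha(\rho_t\|\pi)-D_\alpha(\rho_0\|\pi)|\le\varepsilon,\qquad|\mathrm{TV}(\rho_t,\pi)-\mathrm{TV}(\rho_0,\pi)|\le\varepsilon .$$

**Corollary 4.4 (Gaussian target).** *Let $\pi=\mathcal N(0,I_d)$, $d\ge2$, and $\varepsilon\in(0,1)$. Each of the following occurs for some regular universal kernel and some continuous initial density:*

*(a) $\mathrm{TV}(\rho_t,\pi)\ge1-\varepsilon$ for all $t$;*

*(b) $\|r_t-1\|_\infty\le\varepsilon$ for all $t$, and $\inf_t\mathrm{TV}(\rho_t,\pi)>0$.*

*In both cases $\rho_t\to\pi$ weakly, and $\inf_tD_\alpha(\rho_t\|\pi)>0$ for every $\alpha\in(0,\infty]$.*

**Corollary 4.5 (Translation invariant kernels).** *The conclusions of Corollary 4.4 hold in Setting (T) with a translation invariant kernel whose Fourier coefficients are all positive. For any $\nu$, this kernel can be taken arbitrarily close in $C^\nu$ to any given smooth translation invariant kernel.*

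**Remark 4.6 (Kernel choice).** In Setting (T), the kernels for which entropy convergence fails are therefore dense. A proof of entropy convergence must use a property of the kernel that is not stable under smooth perturbations. The failure is also nonlinear. The linearised flow is generated by $-k_\pi$, viewed as an operator on $L^2(\pi)$. For a universal kernel, $k_\pi$ is nonnegative and injective on mean-zero functions, so the linearised flow converges in $L^2(\pi)$.

## 5 Conclusion

We showed that smoothness, boundedness and universality of the kernel do not make mean-field SVGD converge in relative entropy, total variation or any Rényi divergence. This is so even for a Gaussian target and an arbitrarily warm start. The flow can move its error to ever finer scales while dissipating almost none of it.

Our initial densities are continuous, and we do not claim that they are smooth. The construction does not cover dimension one, discrete time, or a prescribed kernel. We leave these for future work.

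## Appendix A. SVGD setup

Let $\rho_t$ be transported by any field $v_t$ with locally integrable $C_b^1$ norm, and write $X_{t,t'}$ for the flow from time $t$ to time $t'$. Along a trajectory, $\log(\pi\circ X\cdot\det DX)$ has derivative $\mathcal Tv$. Hence
$$r_t=(r_{t'}\circ X_{t,t'})\exp\Big(\int_t^{t'}(\mathcal Tv_s)\circ X_{t,s}\,ds\Big).\tag{1}$$

For smooth compactly supported fields, set $B_\rho(\phi,\phi')=-\int\phi'\cdot\nabla\mathcal T\phi\,d\rho$. The chain rule and integration by parts give
$$\frac d{dt}\int\mathcal T\phi\,d\rho_t=-B_{\rho_t}(\phi,v_t),\qquad B_\pi(\phi,\phi')=\int\mathcal T\phi\,\mathcal T\phi'\,d\pi.\tag{2}$$

**Lemma A.1.** *For a regular kernel, the SVGD flow exists uniquely for all $t\in\mathbb R$. It preserves symmetry if the kernel is $\mathbb G$-invariant. If $\|k_j-k\|_1\to0$ and $r_0^j\to r_0$ uniformly, then $r_t^j\to r_t$ and $\mathcal Tv^j_t\to\mathcal Tv_t$ uniformly on $\Omega\times[-T,T]$ for each $T$.*

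*Proof.* The equation
$$\partial_tX_t(z)=\int\Gamma_k(X_tz,X_tz')\,d\rho_0(z')$$
is a Lipschitz ODE for the bounded continuous displacement $X_t-\mathrm{id}$. This gives existence and uniqueness, and uniqueness gives symmetry. By Gronwall's inequality, the flows, velocities and inverse flows converge uniformly. So does $\mathcal Tv^j_t=\int(k_j)_\pi(\cdot,z')\,d\rho^j_t(z')$. Now use (1) and the uniform continuity of $r_0$. ∎

## Appendix B. Deferred proofs

### B.1 Proofs for Section 3

*Proof of Proposition 3.1.* The first identity is (1). It gives
$$\int r_t^\alpha\,d\pi=\int r_t^{\alpha-1}d\rho_t=\int r_0^\alpha e^{-(\alpha-1)I_t}d\pi,$$
which is the second identity. Since $|I_t|\le\mathcal C(v)$, the bound follows for finite $\alpha\ne1$.

For $\alpha=\infty$ it follows from the first identity. Finally, $\mathrm{KL}=\int\log r_t\,d\rho_t$ and $\mathrm{TV}=\int(1-e^{-\log r_t})_+\,d\rho_t$, and both integrands are $1$-Lipschitz in $\log r_t$. ∎

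*Proof of Proposition 3.2.* By (1),
$$\mathrm{KL}(\rho_0\|\pi)-\mathrm{KL}(\rho_t\|\pi)=\int I_t\,d\rho_0=\int_0^t\mathrm{KSD}_k(\pi,\rho_s)^2ds.$$
The last integrand equals $\iint k_\pi\,d\rho_s\,d\rho_s$, which is Lipschitz in $s$. Being integrable, it tends to zero.

Bounded relative entropy makes $(\rho_t)$ tight. By universality, every weak limit point $\mu$ satisfies $\int\mathcal T\phi\,d\mu=0$ for all smooth compactly supported $\phi$. Thus $\nabla(e^V\mu)=0$ in distributions, and $\mu=\pi$. ∎

### B.2 Proof of Proposition 4.2

Write $\rho_t^*$, $r_t^*$ and $v_t^*$ for the given flow. We fix parameters in the order
$$\kappa,\ \gamma,\ a,\ M,\ \Lambda,\ N,\ \eta .$$
Here $\kappa,\gamma,\eta\in(0,1]$ are small and the others are large. Each may depend on those before it.

Constants $C_0$ depend only on $k$ and $\pi$. Constants $C$, and those implicit in $O(\cdot)$, are independent of $M,\Lambda,N,\eta$. Constants $C_\Lambda$ may also depend on $M$ and $\Lambda$, and constants $C_N$ may depend on $N$ as well.

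**Step 1: the old fields.** Within the symmetric fields of $\mathcal H_k$, let $(\phi_i)$ be an orthonormal basis of the orthogonal complement of $\ker\mathcal T$. For symmetric $\rho$,
$$v_k[\rho]=\sum_i\Big(\int\mathcal T\phi_i\,d\rho\Big)\phi_i .$$
By (2), the matrix $(B_\pi(\phi_i,\phi_j))$ is at least $2\lambda I$ for some $\lambda>0$.

The functions $\phi_j\cdot\nabla\mathcal T\phi_i$ have degree at most $2K$ in $x$, so they are orthogonal to $f$. Therefore $B^*_t=(B_{\rho_t^*}(\phi_i,\phi_j))$ converges to that matrix. Write $v_t^*=\sum_iu_i^*(t)\phi_i$, so that $\dot u^*=-B_t^*u^*$. After discarding an initial time interval, we may assume that
$$e\cdot B_t^*e\ge\tfrac32\lambda|e|^2\ \text{ for all }e,\qquad|u^*(t)|\le\kappa e^{-\lambda t}\qquad(t\ge0).\tag{3}$$

This loses nothing. Once the proposition holds for the remaining flow and every $\varepsilon$, we extend the new flow backwards over the discarded interval and apply Lemma A.1.

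**Step 2: the new limit.** Let $K'\ge\max(K,5)$ bound the degree of $k^+$, and take $3\gamma<\min(1+f)$. Mollifying in $(y,\hat z)$ and taking a Fejér mean in $x$ gives a smooth $K$-hidden function
$$\tilde f=\sum_{6K<|l|\le l_0}f_l(y,\hat z)e^{ilx},\qquad\|\tilde f-f\|_\infty\le\gamma .$$
Put $\theta=3x+Ny$. Recall that $e^{ih\sin\theta}=\sum_mJ_m(h)e^{im\theta}$, where the $J_m$ are Bessel functions. Define
$$f'=\sum_lf_le^{ilx}\Big(e^{-ila\sin\theta}-\sum_{m:\,|l+3m|\le6K'}J_m(-la)e^{im\theta}\Big).\tag{4}$$
This is $\tilde f(x-a\sin\theta,y,\hat z)$ with its $x$-frequencies up to $6K'$ removed.

The finite set of removed pairs $(l,m)$ does not depend on $a$ or $N$, and $J_m(h)\to0$ as $|h|\to\infty$. We may thus fix $a$ so that the supremum norms of the removed terms sum to at most $\gamma$. Then $f'$ is real, symmetric and $K'$-hidden. Set $\mu'=(1+f')\pi$.

**Step 3: the new kernel.** In Setting (T), let $\beta=\ell=1$ and $U=\Omega$. In Setting (R), let $\ell=y$. Let $\beta(y,\hat z)$ be a smooth symmetric cutoff, compactly supported in $\{y>0\}$ and equal to one near the support of $\tilde f$. Let $U\subset\{y>0\}$ be a compact neighbourhood of $\operatorname{supp}\beta$ that is invariant under shifts of $x$.

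In both settings, define
$$\psi=\beta\sin\theta\,(N\partial_x-3\partial_y),\qquad\chi=N^{-2}\beta\sin\theta\,(3\ell^{-1}\partial_x+N\ell\,\partial_y).$$
These fields are symmetric, and $N^2\chi$ is $\psi$ rotated through a right angle. Since $\psi\cdot\nabla\theta=0$ and $\mathcal T(\beta\partial_x)=0$,
$$\mathcal T\psi=A\sin\theta\quad\text{with } A=-3\mathcal T(\beta\partial_y),\qquad\mathcal T\chi=\beta\ell\cos\theta+O(N^{-1}).$$
Both depend on $x$ only through $\theta$. The function $A$ is not identically zero: it is $3V'$ in (T) and $-3\partial_y(y\pi\beta)/(y\pi)$ in (R). Hence the constants
$$b=\tfrac12\int A^2d\pi,\qquad b'=\tfrac12\int\beta^2\ell^2d\pi,\qquad c=b/2$$
are positive.

Let $k_N=(N^2+9)\cos(\theta(z)-\theta(z'))$ in (T), and $k_N=2\psi(z)\cdot\psi(z')$ in (R). This kernel is elementary of degree at most $5$. For symmetric $\rho$,
$$v_{k_N}[\rho]=\Big(\int\mathcal T\psi\,d\rho\Big)\psi+N^4\Big(\int\mathcal T\chi\,d\rho\Big)\chi.\tag{5}$$

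To check (5) in (T), note that the cosine fields contribute nothing by parity, and that $\mathcal T(\sin\theta\,\partial_{z_i})=0$ for $i\ge3$. In (R), the velocity is $2E\psi$, where $E_{il}=\int\mathcal T(\psi_le_i)\,d\rho$ for $i\le d$ and $l\le2$. Symmetry forces $E$ to be a combination of the identity and the right-angle rotation of the $(z_1,z_2)$-plane. Taking Frobenius products with these two matrices gives (5).

The new kernel is
$$k'=k+\eta k_N+\eta^3k^+ .$$
It has degree at most $K'$, and $\|k'-k\|_\nu\le\varepsilon$ for small $\eta$.

**Step 4: candidate velocities.** We look for a velocity
$$v_t=\sum_iu_i(t)\phi_i+p(t)\psi+q(t)\chi+g_t .$$
Here $g_t$ lies in the finite-dimensional space of symmetric fields in $\mathcal H_{k^+}$, normed by $\|\cdot\|=\|\cdot\|_{C^1}$. Set
$$t_0=\eta^{-1/2},\qquad s=\eta(t-t_0),\qquad\delta=N^{-3/2},$$
$$W(s)=\exp(\Lambda e^{-cs}),\qquad\omega(s)=e^{-cs}W(s),\qquad p^*=\eta abN^{-1}e^{-bs}.$$

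Let $\mathcal K$ be the set of measurable $(u,p,q,g)$ satisfying, for $t<t_0$,
$$|u-u^*|\le\gamma e^{-\lambda t/2}+\eta^{3/4},\qquad|p|+|q|+\|g\|\le\eta^{4/5},\tag{6}$$
and, for $t\ge t_0$,
$$\begin{aligned}|u|&\le\eta\delta\omega+2\eta^{3/4}e^{-\lambda(t-t_0)},&|q|&\le M\eta\delta\omega,\\ |p-p^*|&\le\eta N^{-5/4}e^{-cs},&\|g\|&\le\eta^2e^{-cs}.\end{aligned}\tag{7}$$
This is a nonempty closed convex subset of $L^1([0,\infty))$.

The flow of any candidate extends to $t'=\infty$. We define densities backwards from their prescribed limit:
$$\rho_t=(X_{t,\infty}^{-1})_\#\mu'=\pi_t+\sigma_t,\qquad\pi_t=(X_{t,\infty}^{-1})_\#\pi,\qquad\sigma_t=(f'\circ X_{t,\infty})\,\pi_t .$$
Each $\rho_t$ is symmetric. Write $B_t=B_{\rho_t}$. For $t\ge t_0$, put
$$P(t)=\int_t^\infty p,\qquad R(t)=N^{-2}+\int_t^\infty(|u|+|q|+\|g\|).$$
Since $\int_s^\infty\omega\le W(s)/(c\Lambda)$, for large $N$ and small $\eta$ we have
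$$R(t)\le\frac{2(1+M)}{c\Lambda}\,\delta W(s)\le\frac1N,\qquad|p|\le\frac{C\eta}Ne^{-cs},\qquad NP(t_0)=a+O(N^{-1/4}).\tag{8}$$

**Step 5: estimates after time $t_0$.**

**Lemma B.1.** *Uniformly over $\mathcal K$ and $t\ge t_0$, the values $B_t(\text{row},\text{column})$ are as follows.*

| | $\phi_j$ | $\psi$ | $\chi$ |
|---|---|---|---|
| $\phi_i$ | $B_\pi(\phi_i,\phi_j)+O(N^{-1})$ | $O(NR(t))$ | $O(N^{-1})$ |
| $\psi$ | $O(1)$ | $b+O(N^{-1})$ | $O(N^{-1})$ |
| $\chi$ | $O(1)$ | $O(N^{-1})$ | $b'+O(N^{-1})$ |

*Moreover, $\|r_{t_0}-(1+f)\|_\infty\le3\gamma$.*

*Proof.* We treat $\pi_t$ and $\sigma_t$ separately.

*The contribution of $\pi_t$.* We have $|\nabla\mathcal T\psi|\le CN$ and $|\psi\cdot\nabla\mathcal T\psi|\le C$. So along a trajectory after time $t$, the function $\mathcal T\psi$ changes by at most $C/N+CNR(t)$. Since $\int_t^\infty|p|\le C/N$ and $R\ge N^{-2}$, formula (1) gives
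$$\pi_t/\pi=1+P(t)A\sin\theta+O(R(t))=1+O(N^{-1}).\tag{9}$$

By (2), $B_\pi(\psi,\psi)=b$ and $B_\pi(\chi,\chi)=b'+O(N^{-1})$. The off-diagonal blocks of $B_\pi$ are $O(N^{-1})$. For the pair $\psi,\chi$ this follows by integrating in $x$. For the other pairs it follows by integrating by parts in $y$.

The integrand defining $B$ is $O(1)$, except for $(\psi,\phi_j)$, $(\chi,\phi_j)$ and $(\phi_i,\psi)$, where it is $O(N)$. Thus (9) gives every entry for $\pi_t$ except $(\phi_i,\psi)$.

In that entry, the remainder in (9) contributes $O(NR)$. The main perturbation contributes
$$-P\int\beta A\sin^2\theta\,(N\partial_x-3\partial_y)\mathcal T\phi_i\,d\pi .$$
The $\partial_y$ term is $O(N^{-1})$. In the $\partial_x$ term, write $\sin^2\theta=\frac12-\frac12\cos2\theta$. The constant part integrates to zero in $x$. The oscillating part is $O(N^{-1})$ after integration by parts in $y$. Since $N^{-1}\le NR$, the entry is $O(NR)$.

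*The contribution of $\sigma_t$.* After time $t_0$, the coordinates $y,\hat z$ move by $O(N^{-1})$. Hence $\sigma_t$ is supported in $U$.

Call $G$ a *profile of degree $L$* if $G(z)=G^\sharp(z,\theta(z))$ on $U$, where $G^\sharp(z,\vartheta)$ is periodic in $\vartheta$, is a trigonometric polynomial of degree at most $L$ in $x$, and has derivatives of each order bounded by constants $C$.

Let $S_h$ be the flow of $\psi/N$. It preserves $U$ and $\theta$. For fixed $\vartheta$, the flow of $\beta\sin\vartheta(\partial_x-3N^{-1}\partial_y)$ commutes with shifts of $x$ and is smooth in $(z,\vartheta)$, uniformly in $N$. So composition with $S_h$, $|h|\le C$, preserves profiles and their degrees. Also, $N^{-1}\phi_i\cdot\nabla G$ and $\chi\cdot\nabla G$ are profiles of degree $L+K$.

If $L\le6K$, then
$$\int Gf'\,d\pi=O(N^{-5}).\tag{10}$$
To see this, use (4) and expand the product in the functions $e^{im\theta}$. The coefficient with $m=0$ has zero mean in $x$, because $|l|>6K$. For $m\ne0$, integrate by parts five times in $y$.

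We claim that for $j=0,\dots,5$ and profiles $G$ of degree $(7-j)K$,
$$\Big|\int G\,d\sigma_t\Big|\le C(NR(t))^j.\tag{11}$$
The case $j=0$ is immediate. For $j\ge1$, let $G_{t'}=G\circ S_{N(P(t')-P(t))}$. This is $G$ transported by $p\psi$ alone, so
$$\int G\,d\sigma_t=\int G_\infty f'\,d\pi-\int_t^\infty\!\!\int\Big(\sum_iu_i\phi_i+q\chi+g\Big)\cdot\nabla G_{t'}\,d\sigma_{t'}\,dt'.$$
The first term is $O(N^{-5})$ by (10). The term in $g$ is $O(N\eta)$, which is also $O(N^{-5})$ for small $\eta$. Both are at most $C(NR)^j$, since $NR\ge N^{-1}$. The case $j-1$ bounds the remaining terms by $CNR(t)\,(NR(t))^{j-1}$. This proves (11).

Every integrand in the table is $N$ times a profile of degree $2K$. By (11) and (8), $\sigma_t$ therefore contributes at most $CN(NR)^5\le C_\Lambda N^{-3/2}\le N^{-1}$. The table follows.

*The density at time $t_0$.* The function $F_t=f'\circ S_{NP(t)}$ is transported by $p\psi$ and has gradient $O(N)$. Differentiating $F_t\circ X_{t_0,t}$ gives
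$$\|f'\circ X_{t_0,\infty}-f'\circ S_{NP(t_0)}\|_\infty\le CNR(t_0)\le C_\Lambda N^{-1/2}.$$
Since $|\partial_h(f'\circ S_h)|\le C$, replacing $NP(t_0)$ by $a$ costs $O(N^{-1/4})$.

Near the support of $\tilde f$, the map $S_a$ adds $a\sin\theta$ to $x$, changes $y$ by $O(N^{-1})$, and preserves $\theta$. Step 2 then gives $\|f'\circ S_a-f\|_\infty\le2\gamma+O(N^{-1})$. Together with (9), this proves the last assertion for large $N$. ∎

**Step 6: a self-map of $\mathcal K$.** Given a candidate, define $(\tilde u,\tilde p,\tilde q,\tilde g)$ as follows. For all $t\ge0$, put $\tilde g_t=\eta^3v_{k^+}[\rho_t]$ and solve
$$\dot{\tilde u}_i=-\sum_jB_t(\phi_i,\phi_j)\tilde u_j-B_t(\phi_i,p\psi+q\chi+g),\qquad\tilde u(0)=u^*(0).$$
For $t<t_0$, put $\tilde p=\eta\int\mathcal T\psi\,d\rho_t$ and $\tilde q=\eta N^4\int\mathcal T\chi\,d\rho_t$. For $t\ge t_0$, solve
$$\dot{\tilde p}=-\eta\big[B_t(\psi,\psi)\tilde p+B_t(\psi,v-p\psi)\big],\qquad\tilde p(t_0)=\eta ab/N,$$
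$$\dot{\tilde q}=-\eta N^4\big[B_t(\chi,\chi)\tilde q+B_t(\chi,v-q\chi)\big],\qquad\tilde q(t_0)=0.$$
We check that these functions satisfy (6) and (7).

*Before time $t_0$.* Here $\tilde p,\tilde q,\tilde g$ have size at most $C_N\eta$, which suffices. By (6), for small $\eta$,
$$\int_0^{t_0}\big(\|v-v^*\|_\infty+\|\mathcal T(v-v^*)\|_\infty\big)dt\le C_0\gamma+C_N\eta^{1/4}\le 2C_0\gamma.\tag{12}$$
By (3) and Gronwall's inequality, the two flows and their inverses differ by at most $C_0\gamma$ on $[0,t_0]$.

Lemma B.1 and $r_t^*\to1+f$ give $\|r_{t_0}-r^*_{t_0}\|_\infty\le4\gamma$ for small $\eta$. Hence the matrix $(B_t(\phi_i,\phi_j))$ is within $C_0\gamma$ of $B_t^*$. For small $\gamma$, (3) now gives
$$\tfrac d{dt}|\tilde u-u^*|\le-\lambda|\tilde u-u^*|+C_0\gamma\kappa e^{-\lambda t}+C_N\eta^{4/5}.$$
Thus $|\tilde u-u^*|\le(C_0\kappa/\lambda)\gamma e^{-\lambda t/2}+C_N\eta^{4/5}$. Choosing $\kappa\le\lambda/C_0$ proves (6). It also gives $|\tilde u(t_0)|\le2\eta^{3/4}$ for small $\eta$.

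*After time $t_0$.* We use Lemma B.1, the bounds (7) and (8), and the inequalities $\omega\ge e^{-cs}$ and $|\frac d{dt}\log\omega|\le\eta c(1+\Lambda)$.

(i) For $\tilde q$, the forcing satisfies
$$|B_t(\chi,v-q\chi)|\le C|u|+C|p|/N+C_N\|g\|\le C_1\eta\delta\omega+C\eta^{3/4}e^{-\lambda(t-t_0)},$$
where $C_1$ is independent of $M$ and $\Lambda$. The decay rate is at least $\eta N^4b'/2$. Therefore
$$|\tilde q|\le(4C_1/b')\eta\delta\omega+C_N\eta^{7/4}e^{-cs}.$$
Taking $M=4C_1/b'+1$ gives the required bound for small $\eta$.

(ii) For $\tilde u$, the forcing is at most
$$C\big(NR|p|+|q|/N+\|g\|\big)\le C\Big(\frac{1+M}\Lambda+\frac MN+\frac\eta\delta\Big)\eta\delta\omega .$$
Choose $\Lambda$, then $N$, then $\eta$, so that this is at most $\frac\lambda2\eta\delta\omega$ and $\eta c(1+\Lambda)\le\lambda/2$. The decay rate is at least $\lambda$. The bound for $u$ in (7) is then a supersolution of the differential inequality for $|\tilde u|$, and it holds at $t_0$.

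(iii) The difference $\Delta=\tilde p-p^*$ vanishes at $t_0$ and satisfies
$$\dot\Delta=-\eta B_t(\psi,\psi)\Delta-\eta\big[(B_t(\psi,\psi)-b)p^*+B_t(\psi,v-p\psi)\big].$$
The bracket is at most $C_\Lambda\eta\delta e^{-cs}+C\eta^{3/4}e^{-\lambda(t-t_0)}$ in absolute value, and $B_t(\psi,\psi)\ge3c/2$. Thus
$$|\Delta|\le(C_\Lambda\eta\delta+C\eta^{7/4})e^{-cs}\le\eta N^{-5/4}e^{-cs}.$$

(iv) Since $f'$ is $K'$-hidden, $v_{k^+}[\mu']=0$. Hence
$$\|v_{k^+}[\rho_t]\|\le C\int_t^\infty\|v\|_\infty\le C_Ne^{-cs}.$$
This gives $\|\tilde g\|\le\eta^2e^{-cs}$ for small $\eta$.

**Step 7: the fixed point.** The map just defined sends $\mathcal K$ into itself. Convergence of candidates in $L^1$ implies uniform convergence of their flows and inverse flows, and hence of the coefficients $B_t$. The map is therefore continuous, by dominated convergence.

Its images are uniformly Lipschitz on $[0,t_0)$ and on $[t_0,\infty)$, and they share an integrable envelope. So the image of $\mathcal K$ is relatively compact in $L^1$. Schauder's theorem gives a fixed point.

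At the fixed point, (2) shows that $u_i-\int\mathcal T\phi_i\,d\rho_t$ is constant in time. Both terms tend to zero, because $f'$ is $K'$-hidden. Thus $u_i=\int\mathcal T\phi_i\,d\rho_t$. The same argument on $[t_0,\infty)$ gives
$$p=\eta\int\mathcal T\psi\,d\rho_t,\qquad q=\eta N^4\int\mathcal T\chi\,d\rho_t,$$
and these identities hold by definition before $t_0$. By (5), $v_t=v_{k'}[\rho_t]$. The velocity is integrable in time, and $r_t\to1+f'$ uniformly by (1). So $(k',(\rho_t),f')$ is a stalled flow.

By (12) and (8), its cost is at most $\mathcal C(v^*)+2C_0\gamma+C/N$. Finally, apply (1) on $[0,t_0]$ to both flows. Their ratios at time $t_0$ are within $3\gamma$ of the uniformly continuous function $1+f$. Their flow maps and exponents differ by at most $C_0\gamma$. Hence $\|r_0-r_0^*\|_\infty\to0$ as $\gamma\to0$. Taking $\gamma$ small and $N$ large completes the proof. ∎

### B.3 Proofs for Subsection 4.3

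*Proof of Theorem 4.3.* We may assume that $\varepsilon<\min(1+f_0)$. In Setting (T), let
$$k_j^+=\sum_{|\xi|\le j}\cos(\xi\cdot(z-z')).$$
In Setting (R), let $h_n$ be a smooth compactly supported radial function equal to one on the ball of radius $n$, and let
$$k_j^+=(1+z\cdot z')^j\sum_{n\le j}h_n(z)h_n(z').$$
These kernels are elementary.

Start from the constant stalled flow $(k_0,(1+f_0)\pi,f_0)$. At step $j\ge1$, apply Proposition 4.2 with $k_j^+$, order $\nu+j$ and tolerance $\varepsilon2^{-j}$. The resulting kernels converge in every norm $\|\cdot\|_m$ to a regular kernel $k$ with $\|k-k_0\|_\nu\le\varepsilon$. In (T), the limit is translation invariant and all its Fourier coefficients are positive.

The space $\mathcal H_k$ contains every $\mathcal H_{k_j^+}$. It therefore contains all trigonometric polynomial fields in (T), and all products of an $h_n$ with a polynomial field in (R). So $k$ is universal.

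The initial ratios converge uniformly to a uniformly continuous ratio $r_0$ within $\varepsilon$ of $1+f_0$. Every approximating flow has cost at most $\varepsilon$. By Lemma A.1, the flow for $(k,\rho_0)$ satisfies $\int_0^T\|\mathcal Tv_t\|_\infty dt\le\varepsilon$ for every $T$. Propositions 3.1 and 3.2 give the remaining assertions. ∎

*Proof of Corollaries 4.4 and 4.5.* In (R), take any elementary $k_0$. In (T), take a Fourier truncation of the given kernel. Let $F>0$ be a continuous even function on the circle with mean one, and let $n>6K_0$ be a multiple of three. Set
$$f_0=\beta_0(y,\hat z)\,(F(nx)-1).$$
Here $\beta_0=1$ in (T). In (R), $\beta_0$ is a symmetric cutoff with values in $[0,1]$ and compact support in $\{y>0\}$.

The function $f_0$ is $K_0$-hidden. The distance $\mathrm{TV}((1+f_0)\pi,\pi)$ equals $\int\beta_0\,d\pi$ times the mean of $|F-1|/2$.

For (a), take $F$ sharply concentrated and $\int\beta_0\,d\pi$ close to one. For (b), take $F(x)=1+\frac\varepsilon2\cos x$ and $\beta_0\not\equiv0$. In each case, apply Theorem 4.3 with a sufficiently small tolerance. The uniform bound in (b) follows from $r_t\circ X_t=r_0e^{-I_t}$.

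The assertion for all orders follows from Pinsker's inequality in the form $D_\alpha\ge2\min(\alpha,1)\,\mathrm{TV}^2$ (van Erven and Harremoës, 2014). ∎
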